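# Approximation algorithms and integrality gaps for the covering 0-1 integer program with a given zero pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takazawa and Mizuno [16] gave a Δ-approximation algorithm, Δ ≥ 2, for the covering integer program with 0-1 variables when all rows but one have at most Δ non-zero coefficients. We show that for Δ ≥ 7 the ratio Δ survives when up to $e^{\Delta}/(110\Delta)$ coefficients in every column are left out of the count, so that every row may be dense. We then treat arbitrary zero patterns. We define a density parameter ρ and prove that, for every pattern, the worst-case integrality gap of the knapsack cover relaxation lies between $\rho/4$ and $\rho+6\ln(\rho+1)+32$. Both leading constants are best possible, and a deterministic polynomial-time algorithm achieves the upper bound.

**keywords:** Approximation algorithms, Covering integer program, Knapsack cover inequalities, Integrality gap, Sparsity

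## 1 Introduction

By an α-approximation algorithm for a minimization problem we mean a deterministic polynomial-time algorithm whose output is feasible and costs at most α times the optimum. Takazawa and Mizuno [16] extended the 2-approximation algorithm of Carnes and Shmoys [2] for the minimum knapsack problem to the covering integer program with 0-1 variables:

$$\text{CIP}\left|\begin{array}{lll} \min & \displaystyle\sum_{j\in N} c_j x_j & \\ \text{s.t.} & \displaystyle\sum_{j\in N} a_{ij} x_j \ge b_i, & \forall i \in M = \{1,\dots,m\}, \\ & x_j \in \{0,1\}, & \forall j \in N = \{1,\dots,n\}. \end{array}\right. \tag{1}$$

The data are nonnegative rationals, and the problem is assumed to be feasible. We call the family of sets $N_i=\{j\mid a_{ij}>0\}$ the *zero pattern*, and write their sizes as $\Delta_1\ge\Delta_2\ge\cdots$. The ratio in [16] is $\max\{2,\Delta_2\}$. Thus one dense row costs nothing, which gives the ratio 2 for the minimum knapsack problem with a forcing graph. The ratio is measured against the knapsack cover relaxation of Carr et al. [3], stated as (3) below.

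In this paper we ask which zero patterns guarantee a good ratio for all coefficients and costs. For $J\subseteq N$ and an integer $k\ge1$, let $m_k(J)$ be the number of rows with at least $k$ non-zero coefficients in the columns $J$. Define

$$\rho=\max\left\{k\left(1-\Big(\frac{|J|}{m_k(J)}\Big)^{1/k}\right)\ \middle|\ k\ge1,\ \emptyset\ne J\subseteq N,\ m_k(J)\ge|J|\right\}, \tag{2}$$

with $\rho=0$ if there is no such pair $(k,J)$. Let $\mathrm{gap}(P)$ be the supremum of the integrality gap of (3) over all instances with zero pattern $P$. Our main result (Theorem 3.2) is that, **for every zero pattern $P$,**

$$\rho/4\ \le\ \mathrm{gap}(P)\ \le\ \rho+6\ln(\rho+1)+32 .$$

Neither of the leading constants $1/4$ and $1$ can be improved. The upper bound is the ratio of an approximation algorithm (Theorem 3.1).

For a large class of patterns we remove the additive term. Call a pattern *$(\Delta,d)$-sparse*, for integers $\Delta,d\ge1$, if each $N_i$ has a partition $R_i\cup C_i$ such that $|R_i|\le\Delta$ and each column belongs to at most $d$ of the sets $C_i$. The situation of [16] is the case in which only one $C_i$ is nonempty. We obtain the ratio exactly Δ whenever $d\le e^\Delta/(110\Delta)$ (Theorem 2.1). This condition forces $\Delta\ge7$, so the result of [16] is not subsumed for $\Delta\le 6$. For set cover, $d\le e^{\Delta-3}$ suffices.

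These ratios are optimal or nearly so. Vertex cover in Δ-uniform hypergraphs is $(\Delta,1)$-sparse and has $\rho\le\Delta$. For fixed $\Delta\ge3$ it is NP-hard to approximate within $\Delta-1-\varepsilon$ [8], and within $\Delta-\varepsilon$ under the unique games conjecture [11].

Other known ratios for CIP include $\Delta_1$ [3] and $\Delta_1-(\Delta_1-1)/m$ for $m\ge2$ [17]. If every column has at most $d$ non-zero coefficients, the ratio $O(\log d)$ of [12] was improved in [6] and then to $\ln d+\ln\ln d+O(1)$ by Chekuri and Quanrud [5]. For set cover, Saket and Sviridenko [13] obtained $(\Delta_1-1)(1-d^{-1/(\Delta_1-1)})+1$. Since $\rho\le\Delta_1(1-d^{-1/\Delta_1})$, Theorem 3.1 extends their bound to arbitrary coefficients, up to its additive term. For example, if $\Delta_1=\ln d$ and $m$ is large, the earlier ratios for CIP are about $\Delta_1$, and ours is $(1-1/e)\Delta_1+O(\log\Delta_1)$. Moreover, ρ can be bounded when both $\Delta_1$ and $d$ are not.

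Bansal and Umboh [1] split a matrix into a row-sparse and a column-sparse part to obtain a $3a$-approximation for dominating set in graphs of arboricity $a$. Sun [15] obtained the ratio $a+1$ with weights. Theorem 2.1 gives the ratio $a$ for every $a\ge5$, which is optimal under the unique games conjecture. The closest relative of ρ is the shallow cell complexity used by Chan et al. [4], following Varadarajan [18]. It counts the distinct rows with *at most* $k$ ones in submatrices of a 0-1 matrix, and yields upper bounds for set cover up to constant factors.

Both of our algorithms use rounding followed by repair [14, 13], combined with knapsack cover inequalities as in [12, 5]. In Section 2, the new point is to lower the rounding probabilities just enough to pay for all repairs. In Section 3, it is to charge the repairs to the level sets of the cost vector, in which rows are counted by random sampling in the manner of Clarkson and Shor [7].

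## 2 An Algorithm and Analysis

The relaxation of Carr et al. [3] is

$$\begin{array}{lll} \min & \displaystyle\sum_{j\in N} c_j x_j & \\ \text{s.t.} & \displaystyle\sum_{j\in N\setminus A} a_{ij}(A)x_j \geq b_i(A), & \forall A \subseteq N,\ \forall i \in M, \\ & x_j \geq 0, & \forall j \in N, \end{array} \tag{3}$$

where $b_i(A)=\max\{0,\,b_i-\sum_{j\in A}a_{ij}\}$ and $a_{ij}(A)=\min\{a_{ij},b_i(A)\}$. We denote its optimal value by LP. The integrality gap is the ratio of the optimal value of (1) to LP. We identify a set of columns with its 0-1 vector. For a vector $\boldsymbol v$ indexed by columns, we write $v(S)=\sum_{j\in S}v_j$.

We begin with two standard tools. The first is the way (3) is used in [3, 12].

**Lemma 2.1.** *Suppose that a polynomial-time rule assigns to each rational $\boldsymbol x\ge\boldsymbol 0$ a list of pairs $(i,A)$. Then we can find in polynomial time a point $\boldsymbol x\ge\boldsymbol0$ with $\boldsymbol c^T\boldsymbol x\le\mathrm{LP}$ which satisfies the inequalities of (3) on its own list.*

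*Proof.* For a rational $V$, apply the ellipsoid method [9] to the feasible region of (3) intersected with $\boldsymbol c^T\boldsymbol x\le V$. Test each queried point only for nonnegativity, the cost bound, and its list, and stop when a point passes. Until then, all answers are those of a correct separation oracle. Hence in polynomial time we either find a passing point or learn that $V<\mathrm{LP}$.

The value LP lies in $[0,c(N)]$ and has denominator at most a computable number $B$ of polynomial length. Bisection gives $V'<V''<V'+B^{-2}$ with $V'<\mathrm{LP}$, together with a passing point for $V''$. The interval $[V',V'']$ contains at most one fraction with denominator at most $B$. If there is one, find it by continued fractions and run the procedure for it too. Either $\mathrm{LP}\ge V''$ or LP is this fraction, so the cheapest passing point is as required. □

A polynomial is *multilinear* if it is affine in each variable.

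**Lemma 2.2.** *Let Φ be a multilinear polynomial in $s_j$ $(j\in F)$ that can be evaluated in polynomial time. Given a rational $\boldsymbol p\in[0,1]^F$, we can find in polynomial time a set $S\subseteq F$ with $\Phi(S)\le\Phi(\boldsymbol p)$.*

*Proof.* Replace the coordinates one at a time by the better of 0 and 1. □

For $\mu\ge1$ and $y\in[0,1]$, convexity gives $\mu^{-y}\le1-(1-1/\mu)y$. Therefore

$$\prod_j\big(1-(1-1/\mu)y_j\big)\ \ge\ \mu^{-\sum_j y_j}\qquad\text{for } y_j\in[0,1]. \tag{4}$$

Given $\alpha>1$ and $\boldsymbol x\ge\boldsymbol0$, we use the following symbols throughout the paper:

$$H=\{j\mid \alpha x_j\ge1\},\qquad F=N\setminus H,\qquad M'=\{i\mid b_i(H)>0\},$$
$$t_j=\alpha x_j\in[0,1),\qquad \bar a_{ij}=a_{ij}(H)/b_i(H)\in[0,1]\qquad(i\in M',\ j\in F).$$

If $S\subseteq F$ and $H\cup S$ violates row $i$, then $i\in M'$ and $\sum_{j\in S}\bar a_{ij}<1$. The inequality of (3) for $(i,H)$ reads

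$$\sum_{j\in F}\bar a_{ij}t_j\ge\alpha. \tag{5}$$

We also have

$$c(H)+\sum_{j\in F}c_jt_j\le\alpha\,\boldsymbol c^T\boldsymbol x. \tag{6}$$

Now suppose that the pattern is $(\Delta,d)$-sparse with $1\le d\le e^\Delta/(110\Delta)$, so that $\Delta\ge7$. Take $\alpha=\Delta$. For $i\in M'$, put $R_i'=R_i\cap F$, $C_i'=C_i\cap F$, and

$$\sigma_i=\Delta-\sum_{j\in R_i'}\bar a_{ij}t_j,\qquad \gamma_i=\Delta-\sum_{j\in R_i'}t_j,\qquad \lambda_i=\begin{cases}2/\sigma_i&\text{if }\sigma_i\ge2,\\ 2/\gamma_i&\text{if }\sigma_i<2.\end{cases}$$

Since $|R_i'|\le\Delta$ and $t_j<1$, we have $0<\gamma_i\le\sigma_i\le\Delta$. Let

$$H_i=H\cup\{j\in C_i'\mid\lambda_it_j\ge1\}.$$

Note that $H_i=H$ if $\sigma_i\ge2$. For $j\in F$, define

$$p_j=\frac{(\Delta-1)t_j}{\Delta-t_j},\qquad w_j=c_j(1-p_j).$$

Then $1-p_j=\Delta(1-t_j)/(\Delta-t_j)>0$, and

$$p_j\ge\Big(1-\frac1\Delta\Big)t_j,\qquad 1-p_j\le\frac{\Delta}{\Delta-1}(1-t_j),\qquad p_j+(1-p_j)\frac{t_j}{\Delta}=t_j. \tag{7}$$

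The last identity provides the budget for repairs. Each row will be repaired from $C_i'$ alone.

**Lemma 2.3.** *Let $i\in M'$, and suppose that $\boldsymbol x$ satisfies the inequality of (3) for $(i,H_i)$. Then we can find in polynomial time a set $T_i\subseteq C_i'$ such that $H\cup T_i$ satisfies row $i$ and*

$$w(T_i)\le\lambda_i\sum_{j\in C_i'}w_jt_j. \tag{8}$$

*Proof.* Put all of $H_i\setminus H$ into $T_i$. Each of these columns has $w_j\le\lambda_iw_jt_j$. If $b_i(H_i)=0$, we are done.

Otherwise let $\hat a_j=a_{ij}(H_i)/b_i(H_i)\le1$. The assumed inequality gives

$$\sum_{j\in C_i'\setminus H_i}\hat a_jt_j\ \ge\ \Delta-\sum_{j\in R_i'}\hat a_jt_j\ \ge\ 2/\lambda_i .$$

Indeed, the middle expression equals $\sigma_i$ if $\sigma_i\ge2$, and it is always at least $\gamma_i$. Hence $z_j=\lambda_it_j$ is feasible for

$$\min\Big\{\sum_j w_jz_j\ \Big|\ \sum_j\hat a_jz_j\ge2,\ \ \boldsymbol z\in[0,1]^{C_i'\setminus H_i}\Big\}.$$

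An optimal vertex has at most one fractional coordinate. Add to $T_i$ the columns where this vertex equals 1. Their coefficients $\hat a_j$ sum to at least 1, so row $i$ is satisfied. Their weight is at most $\lambda_i\sum_{j\in C_i'\setminus H_i}w_jt_j$, so (8) holds. □

For $i\in M'$ and $j\in T_i$, define

$$f_{ij}(\boldsymbol s)=\begin{cases}\displaystyle\Delta\prod_{l\in F\setminus\{j\}}\big(1-(1-1/\Delta)\bar a_{il}s_l\big)&\text{if }\sigma_i\ge2,\\[3ex] \displaystyle\sum_{B\subseteq R_i',\ |B|\le2}\ \prod_{l\in B}s_l\prod_{l\in R_i'\setminus B}(1-s_l)&\text{if }\sigma_i<2,\end{cases}$$

and

$$\Phi(\boldsymbol s)=c(H)+\sum_{j\in F}c_js_j+\sum_{i\in M'}\sum_{j\in T_i}c_j(1-s_j)f_{ij}(\boldsymbol s).$$

Since $f_{ij}$ does not involve $s_j$, the polynomial Φ is multilinear.

**Algorithm 1**

**Step 0:** Find the partitions $N_i=R_i\cup C_i$.

**Step 1:** Compute $\boldsymbol x$ by Lemma 2.1, where the list consists of $(i,H)$ and $(i,H_i)$ for $i\in M'$.

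**Step 2:** Compute $T_i$ for $i\in M'$ by Lemma 2.3. Find $S\subseteq F$ with $\Phi(S)\le\Phi(\boldsymbol p)$ by Lemma 2.2.

**Step 3:** Output the union $\tilde S$ of $H$, $S$, and the sets $T_i$ for all rows $i$ violated by $H\cup S$.

**Lemma 2.4.** *Algorithm 1 runs in polynomial time, $\tilde S$ is feasible for (1), and $c(\tilde S)\le\Phi(\boldsymbol p)$.*

*Proof.* Step 0 is a maximum flow problem. Row $i$ supplies $\max\{0,|N_i|-\Delta\}$ units, each non-zero entry carries at most one unit, and each column absorbs at most $d$ units. The other steps take polynomial time by the lemmas above. Feasibility follows from Lemma 2.3.

All $f_{ij}(S)$ are nonnegative. To prove $c(\tilde S)\le\Phi(S)$, it thus suffices to show $f_{ij}(S)\ge1$ when row $i$ is violated. If $\sigma_i\ge2$, this is (4) with $\mu=\Delta$. If $\sigma_i<2$, then $\sum_{l\in R_i'}(1-\bar a_{il})\le\sigma_i<2$, so the coefficients $\bar a_{il}$ of any three columns of $R_i'$ sum to more than 1. Hence $|S\cap R_i'|\le2$ and $f_{ij}(S)=1$. □

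**Lemma 2.5.** *For $i\in M'$ and $j\in T_i$, we have $\lambda_if_{ij}(\boldsymbol p)\le110\,e^{-\Delta}$.*

*Proof.* Pad $R_i'$ to exactly Δ columns with dummy columns having $\bar a_{il}=t_l=p_l=0$.

Suppose first that $\sigma_i\ge2$. Put $\theta=(1-1/\Delta)^2$ and $u=\Delta-\theta(\Delta-\sigma_i)$. Since $\Delta(1-\theta)\le2$, we have $0<u\le\theta\sigma_i+2\le2\sigma_i$.

By (7), the factor of column $l$ in $f_{ij}(\boldsymbol p)$ is at most $1-\theta\bar a_{il}t_l$. By the AM-GM inequality, the factors from $R_i'$ have product at most $(u/\Delta)^\Delta$. By (5), we have $\sum_{l\in C_i'\setminus\{j\}}\bar a_{il}t_l\ge\sigma_i-1$. So the remaining factors have product at most $e^{-\theta(\sigma_i-1)}\le e^{3-u}$. As $\lambda_i\le4/u$,

$$\lambda_if_{ij}(\boldsymbol p)\le4e^3\Big(\frac u\Delta\Big)^{\Delta-1}e^{-u}\le4e^3\Big(1-\frac1\Delta\Big)^{\Delta-1}e^{1-\Delta}\le2e^{4-\Delta}<110\,e^{-\Delta}.$$

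The second inequality holds because $u^{\Delta-1}e^{-u}$ is largest at $u=\Delta-1$.

Suppose next that $\sigma_i<2$. Choose the columns of $R_i'$ independently with probabilities $p_l$. Then $f_{ij}(\boldsymbol p)$ is the probability that at least $\Delta-2$ of them are not chosen. By (7), the mean of the numbers $1-p_l$ over $R_i'$ is at most $\gamma_i/(\Delta-1)$. The union bound, Maclaurin's inequality, and $\gamma_i<2$ give

$$\lambda_if_{ij}(\boldsymbol p)\le\frac2{\gamma_i}\binom\Delta2\Big(\frac{\gamma_i}{\Delta-1}\Big)^{\Delta-2}\le\binom\Delta2\Big(\frac2{\Delta-1}\Big)^{\Delta-2}=:\psi(\Delta).$$

We have $\psi(7)=21/243<110e^{-7}$. For $\Delta\ge7$,

$$\frac{\psi(\Delta+1)}{\psi(\Delta)}=\frac{\Delta+1}{\Delta-1}\cdot\frac2\Delta\Big(1-\frac1\Delta\Big)^{\Delta-2}\le\frac43\cdot\frac27\cdot e^{-5/7}<\frac1e .$$

The claim follows by induction on Δ. □

We can now state the first theorem.

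**Theorem 2.1.** *For CIP (1) with a $(\Delta,d)$-sparse pattern, a feasible solution of cost at most $\Delta\cdot\mathrm{LP}$ can be found in polynomial time in each of the following cases:*

*(a) $d\le e^\Delta/(110\Delta)$;*

*(b) $d\le e^{\Delta-3}$, all $a_{ij}$ are 0 or 1, and all $b_i$ are 1.*

*Proof.* (a) By Lemma 2.5 and (8),

$$\sum_{i\in M'}\sum_{j\in T_i}w_jf_{ij}(\boldsymbol p)\le110e^{-\Delta}\sum_{i\in M'}\sum_{j\in C_i'}w_jt_j\le110e^{-\Delta}d\sum_{j\in F}w_jt_j\le\frac1\Delta\sum_{j\in F}w_jt_j .$$

The identity in (7), followed by (6), now gives

$$\Phi(\boldsymbol p)\le c(H)+\sum_{j\in F}c_jt_j\le\Delta\cdot\mathrm{LP}.$$

Lemma 2.4 completes the proof.

(b) Here $\Delta\ge3$. For $i\in M'$ we have $N_i\subseteq F$ and $\sigma_i=\gamma_i$. We modify Algorithm 1 as follows. The list consists only of the pairs $(i,H)$. We take $\lambda_i=1/\sigma_i$, let $T_i$ consist of one column of $C_i'$ with least $w_j$, and put

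$$f_{ij}(\boldsymbol s)=\prod_{l\in N_i\setminus\{j\}}(1-s_l).$$

By (5), $t(C_i')\ge\sigma_i>0$, so $T_i$ exists and (8) holds. Lemma 2.4 also holds, since $f_{ij}(S)=1$ for a violated row. By (7) and the AM-GM inequality on the padded set $R_i'$,

$$\lambda_if_{ij}(\boldsymbol p)\le\frac1{\sigma_i}\Big(\frac{\sigma_i}{\Delta-1}\Big)^{\Delta}e^{-(1-1/\Delta)(\sigma_i-1)}\le\frac1\Delta\Big(1-\frac1\Delta\Big)^{-\Delta}e^{2-\Delta-1/\Delta}\le\frac{e^{3-\Delta}}\Delta .$$

The second inequality holds because its left side increases with $\sigma_i$ on $(0,\Delta]$. The third uses $-\ln(1-y)\le y+y^2$ for $0\le y\le1/2$. The calculation in (a) now applies with $e^{3-\Delta}/\Delta$ in place of $110e^{-\Delta}$. □

A $(\Delta,d)$-sparse pattern remains so when Δ is increased. Thus, for all Δ and $d$, part (a) gives the ratio

$$\max\{\Delta,\ \ln d+\ln\ln(d+2)+O(1)\}.$$

This is the larger of the row-sparse ratio of [3] and the column-sparse ratio of [5].

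**Corollary 2.1.** *For every integer $a\ge5$, minimum weight dominating set has an $a$-approximation algorithm on graphs of arboricity at most $a$. Under the unique games conjecture, every smaller constant ratio is NP-hard to achieve.*

*Proof.* Orient the graph with out-degrees at most $a$. In the row of a vertex $v$, let $R_v$ be its out-neighbors, and let $C_v$ consist of $v$ and its in-neighbors. The pattern is $(a,a+1)$-sparse, and $a+1\le e^{a-3}$ for $a\ge5$. So Theorem 2.1(b) applies.

For the hardness, take the incidence graph of an $a$-uniform hypergraph. Give the original vertices weight 1 and the hyperedge nodes a prohibitive weight. Attach a leaf of weight 0 to each original vertex. This graph is a union of $a$ star forests, and dominating it amounts to finding a vertex cover of the hypergraph. The claim follows from [11]. □

## 3 Generalization to an Arbitrary Zero Pattern

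We now drop all assumptions on the pattern. By (2), we have $\rho\le n$ and

$$m_k(J)\,(1-\rho/k)^k\le|J|\qquad\text{for all }J\subseteq N\text{ and all integers }k>\rho. \tag{9}$$

Let $\alpha\ge30$ be an integer, and let $\boldsymbol x$ satisfy (5) for all $i\in M'$. We call $\sum_{j\in B}\bar a_{ij}t_j$ the *mass* of a set $B\subseteq F$ in row $i$. A single column has mass less than 1. For each $i\in M'$ we make the following definitions.

- Order $N_i\cap F$ by nondecreasing cost. Let $Q_i$ be the shortest initial segment of mass at least 4, and let $E_i$ be the rest. The mass of $E_i$ exceeds $\alpha-5$.
- Let $\tau_i$ be the largest cost in $Q_i$. Every column of $E_i$ costs at least $\tau_i$.
- Order $Q_i$ by nonincreasing $\bar a_{ij}$. Let $T_i$ be the shortest initial segment with $\sum_{j\in T_i}\bar a_{ij}\ge1$, and put $\ell_i=|T_i|$.

Then $H\cup T_i$ satisfies row $i$, and $c(T_i)\le\ell_i\tau_i$. Define

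$$f_i(\boldsymbol s)=\alpha\prod_{j\in E_i}\big(1-(1-1/\alpha)\bar a_{ij}s_j\big),\qquad g_i(\boldsymbol s)=\Big(\frac32\Big)^{\ell_i}\prod_{j\in Q_i\setminus T_i}\Big(1-\frac{\ell_i\bar a_{ij}s_j}4\Big),$$

$$\Psi(\boldsymbol s)=c(H)+\sum_{j\in F}c_js_j+\sum_{i\in M'}\ell_i\tau_i\,g_i(\boldsymbol s)f_i(\boldsymbol s).$$

The polynomial Ψ is multilinear because $Q_i$ and $E_i$ are disjoint. The following algorithm does not need to know ρ.

**Algorithm 2**

**Step 0:** Set $\alpha=30$.

**Step 1:** Compute $\boldsymbol x$ by Lemma 2.1, where the list consists of $(i,H)$ for $i\in M'$.

**Step 2:** Find $S\subseteq F$ with $\Psi(S)\le\Psi(\boldsymbol t)$ by Lemma 2.2. Let $\tilde S_\alpha$ be the union of $H$, $S$, and the sets $T_i$ for all rows $i$ violated by $H\cup S$.

**Step 3:** If $\alpha<31(n+1)$, increase α by 1 and return to Step 1. Otherwise output the cheapest set $\tilde S_\alpha$.

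**Lemma 3.1.** *Algorithm 2 runs in polynomial time. Each $\tilde S_\alpha$ is feasible for (1), and*

$$c(\tilde S_\alpha)\le\alpha\cdot\mathrm{LP}+4\sum_{i\in M'}\tau_if_i(\boldsymbol t).$$

*Proof.* The running time follows from Lemmas 2.1 and 2.2, and feasibility from the choice of $T_i$.

By minimality, $\sum_{j\in T_i}\bar a_{ij}<2$. Hence $Q_i\setminus T_i$ has mass more than 2, and each of its columns has $\bar a_{ij}<2/\ell_i$. In particular, $g_i$ and $f_i$ are nonnegative on $[0,1]^F$.

Suppose that $H\cup S$ violates row $i$. Then (4) with $\mu=\alpha$ gives $f_i(S)\ge1$. With $\mu=2$ and $y_j=\ell_i\bar a_{ij}s_j/2$, it gives $g_i(S)\ge(3/2)^{\ell_i}2^{-\ell_i/2}\ge1$. Therefore $c(\tilde S_\alpha)\le\Psi(S)\le\Psi(\boldsymbol t)$.

Finally, the bound on the mass of $Q_i\setminus T_i$ yields

$$\ell_i\,g_i(\boldsymbol t)\le\ell_i\,(3/2)^{\ell_i}e^{-\ell_i/2}\le\frac1{e\,(1/2-\ln(3/2))}<4 .$$

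Together with (6), this proves the lemma. □

The pattern enters through the next lemma. If the mass of a row is concentrated on $k$ columns, then $f_i(\boldsymbol t)$ is at most about $(1-\alpha/k)^k$. By (9), there are at most about $(1-\rho/k)^{-k}$ such rows per column. The two bounds balance near $\alpha=\rho$.

**Lemma 3.2.** *If $\alpha\ge\rho+7$, then every $J\subseteq F$ satisfies*

$$\sum_{i\in M':\,E_i\subseteq J}f_i(\boldsymbol t)\ \le\ 2\alpha^5e^{\rho+7-\alpha}\,t(J).$$

*Proof.* Put $K=\alpha^2$, $q_j=\min\{1,Kt_j\}$, and $k_i=\min\{K,\lfloor q(E_i)\rfloor\}$. Since $q(E_i)$ is at least the mass of $E_i$, we have $k_i\ge\alpha-5>\rho$.

Fix an integer $k$ with $\alpha-5\le k\le K$. Let $I_k$ be the set of rows $i\in M'$ with $E_i\subseteq J$ and $k_i=k$.

We first bound $|I_k|$. Form $J'\subseteq J$ by including each column $j$ independently with probability $q_j$. By Jogdeo and Samuels [10], a sum of independent 0-1 variables whose mean is at least an integer $k$ is itself at least $k$ with probability at least $1/2$. So each $i\in I_k$ has $|E_i\cap J'|\ge k$ with probability at least $1/2$. Taking expectations in (9) for $J'$, we obtain

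$$|I_k|\,(1-\rho/k)^k\le2\,\mathbb E|J'|\le2K\,t(J). \tag{10}$$

Next we show that

$$f_i(\boldsymbol t)\le\alpha e^{\rho+7-\alpha}(1-\rho/k)^k\qquad\text{for }i\in I_k. \tag{11}$$

Suppose that $k<K$. Then $q(E_i)<k+1\le K$. The columns of $E_i$ with $q_j<1$ have $t_j=q_j/K$, so their total mass is less than 1. The other columns of $E_i$ number at most $k$ and have mass more than $\alpha-6$. Keep only their factors in $f_i$, and pad with ones to obtain $k$ factors. Since $(1-1/\alpha)(\alpha-6)\ge\alpha-7$, the AM-GM inequality gives

$$f_i(\boldsymbol t)\le\alpha\Big(1-\frac{\alpha-7}k\Big)^k=\alpha\Big(1-\frac\rho k\Big)^k\Big(1-\frac{\alpha-7-\rho}{k-\rho}\Big)^k .$$

The last factor is at most $e^{\rho+7-\alpha}$, which proves (11) in this case.

Suppose that $k=K$. Then $f_i(\boldsymbol t)\le\alpha e^{-(1-1/\alpha)(\alpha-5)}\le\alpha e^{6-\alpha}$. Since $\rho\le\alpha$, we also have $(1-\rho/K)^K\ge e^{-\rho-\rho^2/K}\ge e^{-\rho-1}$. Again (11) follows.

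By (10) and (11), the rows of $I_k$ contribute at most $2K\alpha e^{\rho+7-\alpha}t(J)$. There are at most $K$ values of $k$, and the lemma follows. □

**Theorem 3.1.** *For every instance of CIP (1), Algorithm 2 finds in polynomial time a feasible solution of cost at most $\big(\rho+6\ln(\rho+1)+32\big)\cdot\mathrm{LP}$.*

*Proof.* Consider $\alpha=\lceil\rho+6\ln(\rho+1)+30\rceil$. We have $\alpha\le7\rho+31\le31(\rho+1)$, so the algorithm tries this value. Put $\eta=2\alpha^5e^{\rho+7-\alpha}$.

For $\tau\ge0$, let $J_\tau=\{j\in F\mid c_j>\tau\}$. If $\tau_i>\tau$, then $E_i\subseteq J_\tau$. By Lemma 3.2,

$$\sum_{i\in M'}\tau_if_i(\boldsymbol t)=\int_0^\infty\sum_{i:\,\tau_i>\tau}f_i(\boldsymbol t)\,d\tau\le\eta\int_0^\infty t(J_\tau)\,d\tau=\eta\sum_{j\in F}c_jt_j\le\eta\,\alpha\cdot\mathrm{LP}.$$

Moreover,

$$4\eta\alpha=8\alpha^6e^{\rho+7-\alpha}\le8\cdot31^6e^{-23}<1 .$$

Lemma 3.1 gives $c(\tilde S_\alpha)\le(\alpha+1)\cdot\mathrm{LP}$, as required. □

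We turn to the converse. It concerns the given pattern itself, with no rows or columns added.

**Lemma 3.3.** *Every zero pattern $P$ has $\mathrm{gap}(P)\ge\rho/4$.*

*Proof.* We may assume $\rho>0$. Let $k$ and $J$ attain the maximum in (2), and let $I$ be the set of rows with $|N_i\cap J|\ge k$. Then $|I|(1-\rho/k)^k=|J|$.

For each $i\in I$, fix a $k$-element set $B_i\subseteq N_i\cap J$. Let $c_j$ be the number of rows $i\in I$ with $j\in B_i$. Put $h=\lceil k/2\rceil$ and $h'=k-h+1$; both are at least $k/2$. Choose an $h$-element subset $U_i\subseteq B_i$ uniformly at random, independently for each $i\in I$.

Fix $S\subseteq J$ with $c(S)\le|I|h'\rho/k$. Put $y_i=|S\cap B_i|$, so that $\sum_{i\in I} y_i=c(S)$. If $y_i<h'$, then

$$\Pr[U_i\cap S=\emptyset]=\prod_{l=0}^{h-1}\Big(1-\frac{y_i}{k-l}\Big)\ge\Big(1-\frac{y_i}{h'}\Big)^h .$$

So this probability is always at least $\max\{0,1-y_i/h'\}^h$, which is convex and nonincreasing in $y_i$. By Jensen's inequality,

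$$\sum_{i\in I}\Pr[U_i\cap S=\emptyset]\ge|I|(1-\rho/k)^h\ge|J| .$$

By independence, $S$ meets every $U_i$ with probability at most $e^{-|J|}$. There are at most $2^{|J|}$ sets $S$. Hence we can fix the sets $U_i$ so that every subset of $J$ meeting all of them costs more than $|I|h'\rho/k$.

We now define an instance with pattern $P$. For $i\in I$, put $b_i=1$, $a_{ij}=1$ on $U_i$, and $a_{ij}=1/n$ on $N_i\setminus U_i$. For $i\notin I$, put $b_i=0$ and $a_{ij}=1$ on $N_i$. A set is feasible exactly when it meets every $U_i$, so the optimal value exceeds $|I|h'\rho/k$.

The point with $x_j=1/h$ for all $j$ is feasible for (3). Indeed, let $i\in I$. If $A$ meets $U_i$, then $b_i(A)=0$. Otherwise $a_{ij}(A)=b_i(A)$ for all $h$ columns of $U_i$. This point costs $|I|k/h$, so the integrality gap is at least $\rho hh'/k^2\ge\rho/4$. □

**Lemma 3.4.** *Every zero pattern $P$ with $n$ columns has $\mathrm{gap}(P)\le n/4+1$.*

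*Proof.* Let $\boldsymbol x$ be optimal for (3), and define $H$, $F$, and $\boldsymbol t$ with $\alpha=n/4+1$. Since $t_j(1-t_j)\le1/4$, the point $\boldsymbol z=\boldsymbol t$ is feasible for

$$\min\Big\{\sum_{j\in F}c_jz_j\ \Big|\ \sum_{j\in F}t_j(1-z_j)\le n/4,\ \ \boldsymbol z\in[0,1]^F\Big\}.$$

An optimal vertex has at most one fractional coordinate. Let $S$ be the set where it equals 1, and put $A=H\cup S$. Then $c(A)\le\alpha\cdot\mathrm{LP}$ by (6). Also $t(F\setminus S)<n/4+1$, that is, $x(N\setminus A)<1$. The inequality of (3) for $(i,A)$ implies $b_i(A)\le b_i(A)\,x(N\setminus A)$. Thus $b_i(A)=0$ for every $i$, and $A$ is feasible. □

Combining these results gives the main theorem.

**Theorem 3.2.** *Every zero pattern $P$ satisfies*

$$\rho/4\le\mathrm{gap}(P)\le\rho+6\ln(\rho+1)+32 .$$

*There are sequences of patterns with $\rho\to\infty$ along which $\mathrm{gap}(P)/\rho$ tends to $1/4$ and to $1$, respectively.*

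*Proof.* The bounds are Lemma 3.3 and Theorem 3.1.

For the full $m\times n$ pattern with $m\ge n$, we have $n(1-(n/m)^{1/n})\le\rho\le n$. Thus $\rho\to n$ as $m\to\infty$, while $\mathrm{gap}(P)\le n/4+1$ by Lemma 3.4. Letting $n$ grow gives the first sequence.

For $k\ge2$, consider the pattern whose rows are all $k$-element subsets of $N$. Here $\rho\le k$, and $\rho\to k$ as $n\to\infty$. With unit coefficients, demands, and costs, the optimal value is $n-k+1$ and $\mathrm{LP}\le n/k$. Hence $\mathrm{gap}(P)\ge k(n-k+1)/n$, which tends to $k$. Letting $k$ grow gives the second sequence. □

In particular, we obtain the exact extent to which dense rows are compatible with a bounded gap.

**Corollary 3.1.** *For a family of zero patterns, $\mathrm{gap}(P)$ is bounded over the family if and only if there are constants Δ and $D\ge1$ with the following property. In every pattern of the family and for every set $J$ of columns, at most $D|J|$ rows have more than Δ non-zero coefficients in $J$.*

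*Proof.* Suppose that the property holds. The terms of (2) with $k\le\Delta$ are at most Δ, and the others are at most $k(1-D^{-1/k})\le\ln D$. So $\rho\le\max\{\Delta,\ln D\}$, and the gap is bounded by Theorem 3.2.

Conversely, if the gap is bounded, then $\rho\le r$ throughout the family for some integer $r\ge1$. Inequality (9) with $k=2r$ gives the property with $\Delta=2r-1$ and $D=4^r$. □

## 4 Conclusion

We determined the worst-case integrality gap of the knapsack cover relaxation for every zero pattern, up to a constant factor that tends to 4 as ρ grows, and gave an algorithm achieving the upper bound. We also showed that, for $\Delta\ge7$, the ratio Δ of Takazawa and Mizuno [16] tolerates up to $e^\Delta/(110\Delta)$ exceptional coefficients in every column. Two questions are not settled here. One is whether CIP with a $(\Delta,1)$-sparse pattern has a Δ-approximation algorithm for $2\le\Delta\le6$. The other is whether ρ itself can be approximated within a constant factor in polynomial time.
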